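\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\avg}{avg}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\Ham}{\Delta_{\mathrm{Ham}}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mG}{\mathbf{G}}
\newcommand{\mU}{\mathbf{U}}
\newcommand{\mZ}{\mathbf{Z}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
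\newcommand{\Efar}{E_{\mathrm{far}}}
\newcommand{\Esm}{E_{\mathrm{small}}}

\title{Tight Online and Low-Degree Collision Bounds\\ for Single-Layer Neural Nets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A single-layer binary network sends $\vx\in\{\pm1\}^n$ to $\varphi(\mA\vx)\in\{\pm1\}^{\alpha n}$, where $\mA$ is a Gaussian matrix. Benedetti et al.\ considered activations with $K$ random sign changes in $[-\kappa,\kappa]$. They proved that online algorithms cannot find collisions at linear Hamming distance when $\kappa\gg1/\sqrt\alpha$, $K$ is odd, and $K/\kappa$ is exponential in $1/\alpha$.

We prove online hardness for \emph{all} collisions, and we lower the requirement on $K/\kappa$ to order $\log(e/\alpha)/\sqrt\alpha$. The best online success probability at distance $d$ is $\exp(-\Theta(\sqrt{nd}))$ for every $1\le d\le n$. A matching algorithm shows that the condition on $K$ is optimal up to a constant factor, and that the critical width is $\kappa\sim\sqrt{2/(\pi\alpha)}$ as $\alpha\to0$.

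We also go beyond the online model. When $K$ is larger by a factor of order $\sqrt{\log(e/\alpha)}$, a multiscale overlap gap argument rules out polynomials of degree $o(n)$ for collisions at linear distance, and of degree $o(\sqrt n/\log^6n)$ for arbitrary collisions.
\end{abstract}

\section{Introduction}

How much must the activation of a neural net oscillate before its collisions become hard to find? We study this question in the model of Benedetti, Bogdanov, Malatesta, M\'ezard, Perrupato, Rosen, Schwartzbach and Zecchina~\cite{BBM26}. The weight matrix $\mA\in\R^{m\times n}$ has independent $\calN(0,1/n)$ entries, and the density $\alpha=m/n\in(0,1)$ is fixed. Neuron $i$ applies the \emph{randomized oscillating activation}
\[
\varphi_i(x)=\prod_{j=1}^K\sign(x-t_{ij}),
\]
whose thresholds $t_{ij}$ are independent and uniform on $[-\kappa,\kappa]$. The attacker knows the thresholds and seeks a \emph{collision}: distinct $\vx,\vy\in\{\pm1\}^n$ with $\varphi(\mA\vx)=\varphi(\mA\vy)$. The collision is \emph{$\delta$-extensive} if $|\vx^\top\vy|\le(1-\delta)n$.

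The main result of~\cite{BBM26} is a transition at the scale $\kappa=\Theta(1/\sqrt\alpha)$. Below it, an online algorithm finds $\delta$-extensive collisions for small $\alpha$ and $\delta$. Above it, every online algorithm finds one with only exponentially small probability, provided $K$ is odd and
\[
K\ge C\,2^rr^3\,\kappa/\sqrt\delta,\qquad r=\Theta(1/\alpha).
\]
This lower bound has three limitations. It needs exponentially many oscillations. It does not cover nearby inputs, so an error-correcting code must be added to obtain a hash function. And it applies only to online algorithms; low-degree algorithms are left open. We address all three. Our statements use the quantities
\[
\kappa_\star=\sqrt{\frac{2}{\pi\alpha}},\qquad \Lambda=\log(e/\alpha).
\]

\subsection{The Overlap Gap Perspective}

The overlap gap property (OGP) of Gamarnik and Sudan~\cite{GS17} explains the failure of an algorithm by showing that it would produce a configuration of solutions that does not exist. It was proposed as evidence of collision resistance in~\cite{BBM25}, on the basis of calculations for the square-wave activation. The rigorous online bound of~\cite{BBM26} uses instances that share a prefix of columns, as in the work of Gamarnik et al.~\cite{GKPX23} on online discrepancy. We know of no later improvement of that bound.

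For a single input vector, much more is now known. Stochastic control problems describe the limits of online algorithms~\cite{FJLN26,JL26} and of Lipschitz algorithms~\cite{HSS26}. These descriptions concern the limiting distribution of a typical margin $(\mA\vx)_i$. Two inputs that differ in one bit, however, typically disagree on only $\Theta(\sqrt n)$ outputs. To exclude such collisions we need estimates on a vanishing fraction of the rows.

\subsection{Result I: An Online Collision Finder for Activations with Wide Gaps}

We begin with the attacks that any lower bound must respect. One drives every margin beyond $\kappa$. The other places each margin inside an unusually wide gap between the thresholds of its row.

\begin{theorem}[Online Collision Finding]\label{thm:alg}
There are absolute constants $c,C>0$ with the following property. Fix $\alpha,\delta\in(0,1)$, $\kappa>0$ and $K\ge1$ such that
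\[
\kappa\le(1-\delta/2)\,\kappa_\star-C
\qquad\text{or}\qquad
K\le c\,\frac{\kappa\Lambda}{\sqrt\alpha}.
\]
Then an efficient online algorithm finds a $\delta$-extensive collision with probability $1-o(1)$.
\end{theorem}

The first case sharpens \cite[Theorem~1.1]{BBM26}. The constant in $\kappa_\star$ is not new: for a single vector it was attained offline by Li, Schramm and Zhou~\cite{LSZ25} and online by Jo and Lee~\cite{JL26}. The second case is the one that identifies the dependence on $K$.

The second case also bears on \cite[Conjecture~1.4]{BBM26}, which predicts polynomial-time hardness at densities close to $1$ for all fixed $K,\kappa,\delta$. If $\kappa\ge K/c$, our algorithm succeeds at every $\alpha<1$. The conjecture is therefore false as stated, and needs a lower bound on $K/\kappa$.

\subsection{Result II: Online Resistance to All Collisions}

Our main result says that, up to constants, online algorithms succeed only where one of these two attacks does.

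\begin{theorem}[Online Collision Resistance]\label{thm:online}
For every $\varepsilon\in(0,1]$ there is a constant $C_\varepsilon$ with the following property. Fix $\alpha\in(0,1)$ and
\[
\kappa\ge(1+\varepsilon)\,\kappa_\star+5,\qquad K\ge C_\varepsilon\,\frac{\kappa\Lambda}{\sqrt\alpha}.
\]
Then, uniformly in $1\le d\le n$, every online algorithm outputs a collision at Hamming distance at least $d$ with probability at most $\exp(-\Omega(\sqrt{nd}))$. Conversely, every fixed pair at distance $d$ collides with probability at least $\exp(-O(\sqrt{nd}))$.
\end{theorem}

Taking $d=\lceil\delta n/2\rceil$ gives the exponential bound of \cite[Theorem~1.3]{BBM26} under a condition on $K$ that is exponentially weaker, does not involve $\delta$, and allows either parity. Taking $d=1$ shows that the network resists online attacks without any code in front of it.

Theorems~\ref{thm:alg} and~\ref{thm:online} together locate the online transition. The critical width is $(1+o(1))\kappa_\star$ as $\alpha\to0$. For $\kappa\ge(1+\varepsilon)\kappa_\star+5$, the critical number of thresholds is $\Theta_\varepsilon(\kappa\Lambda/\sqrt\alpha)$.

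\subsection{Result III: Hardness for Low-Degree Algorithms}

We next allow the algorithm to read the whole matrix. Call it \emph{$D$-stable} if replacing $\mA$ by a $(1-t)$-correlated copy changes at most $n\sqrt{Dt}$ output bits on average. Normalized degree-$D$ polynomials with randomized rounding are $O(D)$-stable. Rounded Lipschitz maps and signs of arbitrary polynomials are covered as well (Lemma~\ref{lem:examples}). The dependence on the thresholds is unrestricted.

\begin{theorem}[Low-Degree Collision Resistance]\label{thm:stable}
For every $\varepsilon\in(0,1]$ there is a constant $C_\varepsilon$ with the following property. Fix $\alpha\in(0,1)$ and
\[
\kappa\ge(1+\varepsilon)\,\kappa_\star+5,\qquad K\ge C_\varepsilon\,\frac{\kappa\Lambda^{3/2}}{\sqrt\alpha}.
\]
Then, uniformly in $D\ge1$ and $1\le d\le n$, every $D$-stable algorithm outputs a collision at Hamming distance at least $d$ with probability
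\[
O\biggl(\log(en/d)\,\Bigl(\frac{D}{\sqrt{nd}}\Bigr)^{1/6}\biggr).
\]
In particular, it finds an extensive collision with probability $o(1)$ if $D=o(n)$, and any collision at all with probability $o(1)$ if $D=o(\sqrt n/\log^6n)$.
\end{theorem}

Degree $D$ is commonly taken as a proxy for running time $e^{\widetilde O(D)}$. Since a guess succeeds with probability $e^{-O(\sqrt{nd})}$, this heuristic suggests that $\sqrt{nd}$ is the right degree. We do not prove a matching low-degree upper bound. Nor do we prove hardness against all polynomial-time algorithms, or settle the question in~\cite{BBM26} about the symmetric binary perceptron.

\begin{quote}
\noindent{\bf Open Question.} \emph{Is the extra factor $\sqrt\Lambda$ in Theorem~\ref{thm:stable} necessary?}
\end{quote}

\paragraph{Paper Organization.} Section~\ref{sec:overview} outlines the proofs and Section~\ref{sec:prelim} defines the algorithmic models. Section~\ref{sec:alg} proves Theorem~\ref{thm:alg}. Section~\ref{sec:fragile} gives a structural theorem about collisions and deduces Theorem~\ref{thm:online}. Section~\ref{sec:ogp} turns the same structure into an OGP and deduces Theorem~\ref{thm:stable}.

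\section{Technical Overview}\label{sec:overview}

Let $\rho=K/(2\kappa)$ be the number of thresholds per unit length.

\subsection{Steering into Gaps}

An online algorithm can hold every margin within $O(\sqrt\alpha)$ of a prescribed target, as long as the root mean square of the targets stays a constant factor below $\kappa_\star$. The widest gap between thresholds in $(-1,1)$ typically has length of order $(\log\rho)/\rho$. This is at least $\sqrt\alpha$ until $\rho$ reaches order $\Lambda/\sqrt\alpha$. A few rows have no wide gap, and we give those rows a larger share of the steering effort.

\subsection{Fragile Events and Overlap Gaps}

Call a property of the margins \emph{$(s,g)$-fragile} if, from any starting point, adding Gaussian noise of size at least $s$ leaves it true with probability at most $e^{-g}$. The last $s^2n$ columns supply such noise and offer only $2^{O(s^2n)}$ choices. So an online algorithm cannot achieve a fragile property with $g\gg s^2n$. A stable algorithm cannot either, once $g\gg s^2n\log(en/g)$. Along a slowly changing sequence of instances it would produce a ladder of solutions, each carrying new noise and little new entropy.

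Being a collision is not fragile enough for this argument. For nearby inputs $g$ can be as small as $\sqrt n$, which forces $s$ to be tiny, and margins that start far from all thresholds survive tiny noise.

The main idea is to compare consecutive scales. Let $N_j$ count the rows whose margin is within about $2^{-j}\sqrt\alpha$ of a place where the two outputs would differ. At the coarsest scale $N_0=\Omega(m)$, because thresholds are dense. At the finest scale $N_J=0$, because we have a collision. Hence at some scale the count drops by noticeably more than half. That drop \emph{is} fragile, since a Gaussian density is almost constant on intervals much shorter than its standard deviation. Up to polynomial factors in $j$, the parameter $g$ decays like $2^{-j}$ while $s^2n$ decays like $4^{-j}$. Every scale is therefore within reach of the argument above.

\section{Preliminaries and Definitions}\label{sec:prelim}

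Logarithms are natural. We take $m=\lfloor\alpha n\rfloor$ and $n$ large; all estimates leave room for the rounding. Asymptotic notation refers to $n\to\infty$ and may hide dependence on the fixed parameters. We assume the thresholds are distinct, which holds almost surely.

A vector or matrix is \emph{ternary} if its entries lie in $\{0,\pm1\}$. We write $\|\vw\|_0$ for the number of nonzero entries and $\Ham$ for Hamming distance. For $0<L\le n$, a Hamming ball of radius $L$ in $\{0,\pm1\}^n$ has at most $(2en/L)^L$ points.

\begin{definition}[Online and Stable Algorithms]
An algorithm is a measurable map from $\mA$, the thresholds and independent coins to a pair $(\vx,\vy)\in\{\pm1\}^{2n}$. It is \emph{online} if $(x_t,y_t)$ depends on $\mA$ only through its first $t$ columns $\va_1,\dots,\va_t$. It is \emph{$D$-stable} if, for every $t\in[0,1]$, its outputs on $\mA$ and on a $(1-t)$-correlated Gaussian copy of $\mA$ have expected Hamming distance at most $n\sqrt{Dt}$. The two runs share their thresholds and coins, and the expectation is over all the randomness.
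\end{definition}

The \emph{randomized rounding} of $P\in\R^{2n}$ has entries $\sign(P_i-U_i)$, where the $U_i$ are independent coins, uniform on $[-1,1]$. This is the convention of~\cite{HS25}.

\begin{lemma}[Standard Stability Estimates]\label{lem:examples}
Let $P(\mA)\in\R^{2n}$ depend arbitrarily on the thresholds and on coins independent of the $U_i$.
\begin{enumerate}
\item If $P$ has degree at most $k$ in $\mA$ and $\E\|P\|^2\le\Gamma n$, its randomized rounding is $\Gamma k$-stable.
\item If $P$ is an $L$-Lipschitz function of $\sqrt n\mA$, its randomized rounding is $2L^2$-stable.
\item If $P$ has degree at most $k$ in $\mA$, then $\sign(P)$ is $k^2$-stable.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $P'$ be the value on the correlated copy. The roundings of $P$ and $P'$ differ on average in at most $\frac12\E\|P-P'\|_1\le(\frac n2\E\|P-P'\|^2)^{1/2}$ places. By the Hermite expansion, $\E\|P-P'\|^2$ is at most $2kt\Gamma n$ in the first case, and at most $2t\E\|\nabla P\|_F^2\le4tL^2n$ in the second. For the third, Kane~\cite{Kane11} proved that the sign of a degree-$k$ polynomial differs on $(1-t)$-correlated Gaussian inputs with probability at most $k\arccos(1-t)/\pi$. This is at most $k\sqrt t/2$.
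\end{proof}

\begin{definition}[Fragility]
Let $q\in\{1,2\}$. A Borel set $E\subseteq\R^{m\times q}$ is \emph{$(s,g)$-fragile} if $\Pr[\mU+\mG\in E]\le e^{-g}$ whenever $\mU$ is fixed, the rows of $\mG$ are i.i.d.\ centered Gaussian vectors, and the entries of some column of $\mG$ have variance at least $s^2$.
\end{definition}

\section{Finding Collisions between Thresholds}\label{sec:alg}

In this section $C,C',c'$ denote absolute constants. Theorem~\ref{thm:alg} will follow from a general steering result.

\begin{theorem}[Steering into Intervals]\label{thm:intervals}
There is an absolute constant $C_0\ge1$ such that the following holds. Let $I_1,\dots,I_m$ be i.i.d.\ open intervals from a fixed distribution, independent of $\mA$ and known in advance. Suppose the midpoint $\mu$ is bounded, the length $W$ is bounded away from $0$ and $\infty$, and
\begin{equation}\label{eq:budget}
(\E\mu^2)^{1/2}+C_0\,(\E W^{-2})^{1/2}\le(1-\delta/2)\,\kappa_\star.
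\end{equation}
Then with probability $1-o(1)$ an efficient online algorithm outputs $\vx,\vy$ at distance $\lceil\delta n/2\rceil$ with $(\mA\vx)_i,(\mA\vy)_i\in I_i$ for all $i$.
\end{theorem}

\subsection{Steering One Vector}

We use a barrier potential of the type introduced by Bansal and Spencer~\cite{BS20}. We keep one potential for each class of rows and divide among them the drift $\sqrt{2/(\pi n)}$ that one column can provide (compare~\cite{FJLN26,JL26}).

Suppose the rows form $O(1)$ classes $S$, each of size $\Theta(n)$ and each with a width $\Delta_S=\Theta(1)$. Let $\vv\in\R^m$ be a target with bounded entries. Put $\psi(y)=(1-y^2)^{-8}$ on $(-1,1)$ and $\psi=\infty$ elsewhere. For a large absolute constant $C_2$, define
\[
\Phi_S(\vs)=\avg_{i\in S}\psi(s_i/\Delta_S),\qquad
H_S=\frac{|S|}{n\Delta_S^2},\qquad
\lambda_S=\sqrt{\frac\pi2}\Bigl(\frac{\|\vv|_S\|}{\sqrt n}+C_2\sqrt{H_S}\Bigr).
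\]

\begin{center}
\fbox{\parbox{0.92\linewidth}{\small
{\bf Algorithm} $Steer(\vv)$\\
{\bf State} $\vs\in\R^m$, initially $\mathbf 0$\\
On input column $\va$,\\
1\quad Set $\mathbf q=\sum_S\lambda_S\nabla\Phi_S(\vs)/\|\nabla\Phi_S(\vs)\|$, omitting zero gradients.\\
2\quad Output $x=-\sign\langle\mathbf q,\va\rangle$ and update $\vs\gets\vs+x\va-\vv/n$.\\
3\quad Abort if $\Phi_S(\vs)>4$ for some $S$.}}
\end{center}

\begin{lemma}\label{lem:steer}
If $\|\vv\|/\sqrt n+C_2(\sum_SH_S)^{1/2}\le\sqrt{2/\pi}$, then $Steer(\vv)$ aborts within $n$ steps with probability $o(1)$. Until it aborts, $|s_i|<\Delta_S$ for all $S$ and $i\in S$.
\end{lemma}
\begin{proof}
The triangle inequality gives $\sum_S\lambda_S^2\le1$, so $\|\mathbf q\|\le1$. Fix a class $S$ and drop it from the notation. Write $y_i=s_i/\Delta$, $\omega_i=(1-y_i^2)^{-1}$, $\vp=\nabla\Phi(\vs)$ and $G=\|\vp\|/\sqrt n$.

Before an abort, $\omega_i\le(4m)^{1/8}$. With probability $1-o(1)$ all entries of $\mA$ have absolute value at most $(\log n)/\sqrt n$. On this event one step changes each $\omega_i$ by a factor $1+o(1)$, so it changes $\Phi$ by $o(1)$. Since $\psi''(y)\le304(1-y^2)^{-10}$, Taylor's theorem also bounds the change above by
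\[
Z=x\langle\vp,\va\rangle-\frac{\langle\vp,\vv\rangle}n+\frac C{\Delta^2}\avg\Bigl[\omega_i^{10}\bigl(a_i^2+v_i^2/n^2\bigr)\Bigr].
\]

We estimate $Z$ for a fresh Gaussian column when $2\le\Phi\le4$. From $\psi'(y_i)=16y_i\omega_i^9$ we get $\omega_i^{18}\le2+C\psi'(y_i)^2$. As $\avg\omega_i^{18}\ge\Phi^2\ge4$, it follows that $\avg\omega_i^{18}\le2C\avg\psi'(y_i)^2$. By Cauchy--Schwarz,
\[
\avg\omega_i^{10}\le(\avg\omega_i^2)^{1/2}(\avg\omega_i^{18})^{1/2}\le C'\bigl(\avg\psi'(y_i)^2\bigr)^{1/2}=C'n\Delta^2G\sqrt H.
\]
So the last term of $Z$ has mean at most $CG\sqrt H$. The middle term is at most $G\|\vv|_S\|/\sqrt n$. The first has mean $-\sqrt{2/(\pi n)}\,\langle\vp,\mathbf q\rangle/\|\mathbf q\|\le-\sqrt{2/\pi}\,\lambda G$. For large $C_2$ we obtain $\E Z\le-G\sqrt H$.

Each of the three terms has subexponential norm $O(G)$. Moreover $\avg\omega_i^{18}\le4(4m)^{10/8}$ gives $G=O(n^{-3/8})$. Hence for $\theta=n^{1/4}$,
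\[
\E e^{\theta Z}\le1-\theta G\sqrt H+O(\theta^2G^2)\le1.
\]
Let $Z_t$ equal $Z$ at steps that start with $\Phi\in[2,4]$ before an abort, and $0$ otherwise. By the maximal inequality for nonnegative supermartingales, the probability that the $Z_t$ sum to more than $1$ over some time interval is at most $ne^{-\theta}$. The potential starts at $1$. To exceed $4$ it must climb from $[2,3]$ through $[2,4]$, which requires such an interval. A union bound over the classes finishes the proof.
\end{proof}

\subsection{Finding Collisions}

\begin{proof}[Proof of Theorem~\ref{thm:intervals}]
As in~\cite{BBM26}, the two inputs are opposite on a first block and equal afterwards. Let $d=\lceil\delta n/2\rceil$. Let $\Delta_i\in(W_i/8,W_i/4]$ be a power of two, and group the rows by this value. With probability $1-o(1)$ all nonempty classes have linear size.

Run $Steer(\mathbf0)$ on the first $d$ columns and set $y_t=-x_t$. Then run a fresh copy of $Steer(\vv)$ with $v_i=\mu_in/(n-d)$ on the remaining columns and set $y_t=x_t$. If $C_0>8C_2$, then \eqref{eq:budget} and the law of large numbers give the hypothesis of Lemma~\ref{lem:steer} with probability $1-o(1)$. In row $i$, the first block contributes less than $\Delta_i$ in absolute value. The contribution of the second differs from $\mu_i$ by less than $\Delta_i$. Both margins therefore lie in $I_i$.
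\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
It suffices to choose threshold-free intervals that satisfy~\eqref{eq:budget}. In the first case take $I_i=(\kappa,\kappa+2)$.

In the second case $2\rho\le c\Lambda/\sqrt\alpha$, and the right side of~\eqref{eq:budget} is at least $0.39/\sqrt\alpha$. Put $M=10C_0$. Let $I_i^\circ$ be the longest threshold-free open subinterval of $(-1,1)$ in row $i$. Its length satisfies $W_\circ\ge2/(N+1)$, where the number $N\le K$ of thresholds in $(-1,1)$ is binomial with mean at most $2\rho$. Hence $\E W_\circ^{-4}\le C(1+\rho)^4$.

Suppose first that $\alpha\le\alpha_0$, a small absolute constant. We may assume $\kappa\ge1$, since otherwise the first case applies. Place $\lfloor2/u\rfloor$ disjoint cells of length $u=M\sqrt\alpha$ in $(-1,1)$. If $c\le1/(4M)$, each is empty with probability
\[
(1-u/(2\kappa))^K\ge e^{-2\rho u}\ge(\alpha/e)^{1/4}.
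\]
Occupancy numbers are negatively associated~\cite{DR98}, so all cells are occupied with probability at most $\exp(-c'\alpha^{-1/4})$. By Cauchy--Schwarz, $\E W_\circ^{-2}\le2/u^2$ when $\alpha_0$ is small. With $I_i=I_i^\circ$, the left side of~\eqref{eq:budget} is at most $1+0.15/\sqrt\alpha$, which suffices.

If $\alpha>\alpha_0$, then $\rho$ can be made arbitrarily small by the choice of $c$. Take $I_i=(-M,M)$ if this interval is threshold-free, and $I_i=I_i^\circ$ otherwise. The latter has probability at most $2M\rho$. Thus $\E\mu^2\le2M\rho$ and $\E W^{-2}\le(2M)^{-2}+C\sqrt{M\rho}$. For small $c$ the left side of~\eqref{eq:budget} is less than $0.39$.
\end{proof}

\section{Establishing Fragility}\label{sec:fragile}

Fix $\varepsilon\in(0,1]$ and assume the hypotheses of Theorem~\ref{thm:online} or of Theorem~\ref{thm:stable}. Set
\[
\gamma=\varepsilon/4,\qquad R_0=(1+\varepsilon)(\kappa_\star+2),\qquad R_1=8(\kappa_\star+2)/\varepsilon,\qquad \ell=10^{-4}/\rho.
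\]
Note that $R_0+1\le\kappa$ and $R_0\le R_1$. For a small constant $a\le1/9$, define the coarsest noise scale by
\[
\sigma^2=a\alpha\quad\text{(for Theorem~\ref{thm:online})},\qquad
\sigma^2=a\alpha/\Lambda\quad\text{(for Theorem~\ref{thm:stable})}.
\]
In both cases $\rho\sigma\ge C_1\Lambda$, where $C_1=C_\varepsilon\sqrt a/2$. We choose $a$ small in terms of $\varepsilon$, and then $C_1$ large in terms of $\varepsilon$ and $a$. In particular $\ell\le\sigma$. From now on $c,C$ denote positive constants that depend only on $\varepsilon$, and not on $a$ or $C_1$.

Lemma~\ref{lem:far} below provides a constant $\beta\in(0,\gamma]$ that also depends only on $\varepsilon$. Put
\[
s_*=4\ell/\beta,\qquad g_*=\beta^2m/2,\qquad d_0=2s_*^2n,\qquad \sigma_j=2^{1-j}\sigma.
\]
For $1\le d\le d_0$, let $J(d)$ be the least integer $J$ with $\sigma_J\le\frac\beta{18}\sqrt{d/n}$. The right side is at most $\ell/3$, so $J(d)\ge1$. The main result of this section is the following.

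\begin{theorem}[Fragile Cover]\label{thm:cover}
The thresholds determine sets $\Efar\subseteq\R^{m\times2}$, $\Esm\subseteq\R^m$, and $E_{J,j}(\vb)\subseteq\R^m$ for $0\le j<J$ and $\vb\in\R^m$, with these properties.
\begin{enumerate}
\item $\Efar$ is $(\sigma,g_*)$-fragile and $\Esm$ is $(s_*,g_*)$-fragile. Each $E_{J,j}(\vb)$ is $(s_j,g_j)$-fragile, where, suppressing $J$ from the notation,
\[
h_j=\min\{j+1,J-j\},\qquad s_j=C\sigma2^{-j}h_j^2\sqrt{j+1},\qquad g_j=c\,m\,2^{-j}h_j^{-4}.
\]
\item Except with probability $e^{-\Omega(n)}$, every collision $(\vx,\vy)$ satisfies the following, with $\vw=(\vx-\vy)/2$ and $d=\|\vw\|_0$. If $d>d_0$, then $(\mA\vx,\mA\vy)\in\Efar$ or $\mA\vw\in\Esm$. If $d\le d_0$, then $\mA\vx\in E_{J(d),j}(\mA\vw)$ for some $j<J(d)$.
\end{enumerate}
\end{theorem}

We first record some estimates on the parameters. For large $C_1$ we have $s_*\le\sigma/\Lambda$. So for $d\le d_0$, the number $\eta=\sqrt{d/n}$ is at most $2\sigma/\Lambda\le2/3$. On this range $\eta\log(2e/\eta^2)$ is increasing. Evaluating it at $2\sigma/\Lambda$ and using $\sigma^2\ge a\alpha/\Lambda$ bounds it by $C\sigma\log(e/a)$. Since $\sigma^2\le a\alpha$, we get
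\begin{equation}\label{eq:entropy}
d\log(2en/d)\le\zeta\,m\eta/\sigma\le2\zeta m,\qquad\text{where }\zeta=Ca\log(e/a).
\end{equation}
We can make $\zeta$ as small as we wish. For $J=J(d)$ we have $c\eta/\sigma\le2^{-J}\le C\eta/\sigma$. We may enlarge the constant in $s_j$ and shrink the one in $g_j$ without losing fragility. The bounds $h_j\le J-j$ and $h_j\le j+1$ then give
\begin{equation}\label{eq:scales}
c\,\frac{m\eta}\sigma\le g_j\le n,\qquad
d\le s_j^2n\le C\,\frac{\sigma^2}\alpha\,\frac{(j+1)^9}{2^j}\,g_j,\qquad
\log\frac{en}{g_j}\le C\Lambda(j+1).
\end{equation}

\subsection{Regular Rows}

Along a line in the plane of the two margins, one margin is an affine function $f$ of the other. We need the sign changes of $\varphi_i(x)$ and $\varphi_i(f(x))$ not to cancel, whatever $f$ the attacker arranges.

Call $(I,f)$ \emph{relevant} if $I\subseteq[-R_0-1,R_0+1]$ is an interval of length $\sigma$, the map $f$ is affine with slope in $[-1,1]$, and $f(I)\subseteq[-R_1-1,R_1+1]$. Let $k_0=\lceil\rho\sigma/64\rceil$.

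\begin{definition}[Regular Row]
A row is \emph{regular} if for every relevant $(I,f)$:
\begin{enumerate}
\item[(R1)] $I$ contains at least $\rho\sigma/4$ of its thresholds;
\item[(R2)] there are no $2k_0$ distinct thresholds forming $k_0$ pairs $(\tau,\tau')$ with $\tau\in I$ and $|\tau'-f(\tau)|\le2\ell$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:regular}
Each row is regular with probability at least $1-\varepsilon/16$.
\end{lemma}
\begin{proof}
Every $I$ contains a cell of the grid of mesh $\sigma/2$. A cell inside $[-\kappa,\kappa]$ holds $\rho\sigma/2$ thresholds on average. By the Chernoff bound, (R1) fails with probability at most $C(R_1/\sigma)e^{-\rho\sigma/16}$.

For (R2), enlarge $I$ to an interval $I'$ of length $2\sigma$ with endpoints in $\sigma\mathbb Z$. Round the values of $f$ at these endpoints to $\ell\mathbb Z$. This gives an affine $f'$ within $\ell$ of $f$ on $I'$, and there are at most $C(R_1/\sigma)(R_1/\ell)^2$ possible $(I',f')$. For each one, the expected number of sets of $k_0$ disjoint pairs with $\tau\in I'$ and $|\tau'-f'(\tau)|\le3\ell$ is at most
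\[
\frac1{k_0!}\Bigl(K^2\cdot\frac{2\sigma}{2\kappa}\cdot\frac{6\ell}{2\kappa}\Bigr)^{k_0}\le(12\cdot64\,e\,\rho\ell)^{k_0}\le e^{-k_0}.
\]
The total failure probability is at most $C(R_1/\sigma)^3(\rho\sigma)^2e^{-\rho\sigma/64}$. This is at most $\varepsilon/16$ for large $C_1$, because $\log(R_1/\sigma)\le C\Lambda+\log(1/a)$ and $\rho\sigma\ge C_1\Lambda$.
\end{proof}

A threshold $\tau$ is \emph{isolated} if no other threshold of its row lies in $[\tau-2\ell,\tau+2\ell]$. An isolated $\tau$ is \emph{exposed} for $f$ if $f$ is constant or $f([\tau-\ell,\tau+\ell])$ contains no threshold other than $\tau$.

\begin{claim}\label{claim:exposed}
In a regular row, for every relevant $(I,f)$, at least $\rho\sigma/8$ thresholds in $I$ are exposed for $f$.
\end{claim}
\begin{proof}
Pair each non-isolated $\tau\in I$ with a nearest other threshold. A threshold lies in at most three of these pairs, so a greedy choice finds a disjoint subfamily containing at least a fifth of them. By (R2) for the identity map, at most $5(k_0-1)$ thresholds in $I$ are non-isolated.

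Pair each isolated but unexposed $\tau\in I$ with a threshold $\tau'\ne\tau$ in $f([\tau-\ell,\tau+\ell])$. These images are disjoint, so the partners $\tau'$ are distinct and each pair meets at most two others. By (R2) there are at most $3(k_0-1)$ such $\tau$. Now use (R1) and $8(k_0-1)\le\rho\sigma/8$.
\end{proof}

Row $i$ is \emph{active} for $(\vu,\vv)\in\R^{m\times2}$ if it is regular, $|u_i|\le R_0$ and $|v_i|\le R_1$. The next lemma is where the value of $\kappa_\star$ enters.

\begin{lemma}[Typical Instances]\label{lem:typical}
Except with probability $e^{-\Omega(n)}$:
\begin{enumerate}
\item[(T1)] for all $\vx,\vy\in\{\pm1\}^n$, at least $\gamma m$ rows are active for $(\mA\vx,\mA\vy)$;
\item[(T2)] for all ternary $\vw$ with $1\le\|\vw\|_0\le d_0$, at most $\gamma m/2$ rows have $|(\mA\vw)_i|<\frac\gamma4\sqrt{\|\vw\|_0/n}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\max_\vx\|\mA\vx\|_1=\max_{\vz\in\{\pm1\}^m}\|\mA^\top\vz\|_1$. For fixed $\vz$, the variable $\|\mA^\top\vz\|_1$ has mean $\sqrt{2mn/\pi}=(\kappa_\star+o(1))m$ and is a $\sqrt m$-Lipschitz function of standard Gaussians. It exceeds $(\kappa_\star+2)m$ with probability at most $e^{-(2-o(1))m}$. So, except with probability $e^{-m}$, every $\vx$ has $\|\mA\vx\|_1\le(\kappa_\star+2)m$.

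On this event at least $\varepsilon m/2$ rows have $|(\mA\vx)_i|\le R_0$, and at most $\varepsilon m/8$ have $|(\mA\vy)_i|>R_1$. By Lemma~\ref{lem:regular} and Hoeffding's inequality, at most $\varepsilon m/8$ rows are irregular, except with probability $e^{-\Omega(n)}$. This proves (T1).

For a fixed $\vw$, each row satisfies the inequality in (T2) with probability at most $\gamma/4$. So $\vw$ violates (T2) with probability at most $e^{-\gamma^2m/8}$. By~\eqref{eq:entropy} there are at most $e^{2\zeta m}$ choices of $\vw$.
\end{proof}

\subsection{Distant Pairs}

Let $\Efar$ be the set of $(\vu,\vv)$ such that
\begin{itemize}
\item $\varphi(\vu)=\varphi(\vv)$;
\item each of $(\vu,\vv)$ and $(\vv,\vu)$ has at least $\gamma m$ active rows;
\item fewer than $\beta m$ rows have $|u_i-v_i|\le3\ell$.
\end{itemize}
Let $\Esm$ be the set of $\vu$ with $|u_i|\le2\ell$ in at least $\beta m$ rows. Finding $\vw$ with $\mA\vw\in\Esm$ is a variant of the contraction problem studied by Bogdanov, Rosen, Vafa and Vaikuntanathan~\cite{BRVV25}.

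\begin{lemma}\label{lem:far}
For some $\beta\in(0,\gamma]$ depending only on $\varepsilon$, the set $\Efar$ is $(\sigma,g_*)$-fragile and $\Esm$ is $(s_*,g_*)$-fragile.
\end{lemma}
\begin{proof}
Since $\Efar$ is symmetric, we may assume the first noise column has the larger variance $s^2\ge\sigma^2$. The second column is then $\lambda$ times the first plus an independent vector, with $|\lambda|\le1$. Condition on that vector. The rows are now independent, and each has the form $(X,f(X))$, where $X\sim\calN(u,s^2)$ and $f$ is affine with slope $\lambda$.

Call $x$ \emph{bad} for row $i$ if $\varphi_i(x)\ne\varphi_i(f(x))$ or $|x-f(x)|\le3\ell$. We claim that
\begin{equation}\label{eq:bad}
\Pr[X\text{ is bad}]\ge c_1\bigl(\Pr[\text{row $i$ is active}]-\gamma/4\bigr)
\end{equation}
for some $c_1\in(0,1]$ depending only on $\varepsilon$. We may assume the row is regular.

Partition $\R$ into windows of length $3\sigma$. Consider a window containing a value of $X$ that makes the row active, and let $I$ be its middle third. Then $(I,f)$ is relevant. Let $\tau\in I$ be exposed. If $\varphi_i\circ f$ is constant on $[\tau-\ell,\tau+\ell]$, then one of the two open halves of this interval is bad, because $\varphi_i$ changes sign exactly at $\tau$. Otherwise $\tau\in f([\tau-\ell,\tau+\ell])$, and $|x-f(x)|\le3\ell$ on the whole interval. By Claim~\ref{claim:exposed}, bad points make up at least a fraction $\rho\ell/24=10^{-4}/24$ of the window.

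Choose $M$ with $2e^{-M^2/2}=\gamma/4$. The windows that miss $[u-Ms,u+Ms]$ have total probability at most $\gamma/4$. On every other window the density of $X$ varies by a factor of at most $e^{3(M+3)}$. This proves~\eqref{eq:bad}.

Set $\beta=c_1\gamma/8$. Membership in $\Efar$ requires at least $\gamma m$ active rows and fewer than $\beta m$ bad rows. By~\eqref{eq:bad}, either the expected number of active rows is at most $\gamma m/2$, or the expected number of bad rows is at least $2\beta m$. In both cases Hoeffding's inequality bounds the probability by $e^{-g_*}$.

For $\Esm$, a Gaussian of variance at least $s_*^2$ lies in $[-2\ell,2\ell]$ with probability at most $\beta/2$. Hoeffding's inequality again gives $e^{-g_*}$.
\end{proof}

\subsection{Nearby Pairs}

\begin{lemma}[Halving Lemma]\label{lem:halving}
Let $F\subset\R$ be finite, $X\sim\calN(u,s^2)$, $M\ge1$ and $0<\lambda\le s/M$. Then
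\[
\Pr[\dist(X,F)<\lambda/2]\ge\frac12\Bigl(1-\frac{M\lambda}s\Bigr)\Bigl(\Pr[\dist(X,F)<\lambda]-2e^{-M^2/2}\Bigr).
\]
\end{lemma}
\begin{proof}
We may assume $F$ is nonempty. Let $T(x)$ be the midpoint of $x$ and its nearest point in $F$, with ties broken to the left. The map $T$ is strictly increasing and piecewise affine with slope $1/2$. It sends $\{\dist(\cdot,F)<\lambda\}$ into $\{\dist(\cdot,F)<\lambda/2\}$ and moves these points by less than $\lambda/2$. If also $|x-u|\le Ms$, the density of $X$ at $T(x)$ is at least $e^{-M\lambda/s}$ times its density at $x$. Change variables and use $\Pr[|X-u|>Ms]\le2e^{-M^2/2}$.
\end{proof}

Fix $J\ge1$ and $\vb\in\R^m$. For each row define the finite set of \emph{forbidden centers}
\[
F_i=\bigl\{z\in\sigma_J\mathbb Z:\ \varphi_i(x)\ne\varphi_i(x-2b_i)\text{ whenever }|x-z|<\sigma_J\bigr\},
\]
and let $N_j(\vu)=|\{i:\dist(u_i,F_i)<\sigma_j\}|$. Put
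\[
\xi_j=\frac1{10h_j^2},\qquad\theta_0=\frac\gamma2,\qquad\theta_{j+1}=\frac{1-\xi_j}2\,\theta_j.
\]
Since $\sum_j\xi_j<1/2$, we have $\theta_j\ge\gamma2^{-j}/4$. Finally, define
\[
E_{J,j}(\vb)=\bigl\{\vu:\ N_j(\vu)\ge\theta_jm\ \text{ and }\ N_{j+1}(\vu)<\theta_{j+1}m\bigr\}.
\]

\begin{lemma}\label{lem:near}
The set $E_{J,j}(\vb)$ is $(s_j,g_j)$-fragile.
\end{lemma}
\begin{proof}
Choose $M=C\sqrt{j+1}$ so that $2e^{-M^2/2}\le\xi_j\theta_j/8$. Then choose the constant in $s_j$ so that $M\sigma_j/s_j\le\xi_j/8$. Under noise of size at least $s_j$, each of $N_j$ and $N_{j+1}$ is a sum of independent indicators.

If $\E N_j\le(1-\xi_j/4)\theta_jm$, the Chernoff bound gives $\Pr[N_j\ge\theta_jm]\le\exp(-c\xi_j^2\theta_jm)$. Otherwise, summing Lemma~\ref{lem:halving} over the rows gives
\[
\E N_{j+1}\ge\tfrac12(1-\xi_j/8)(1-3\xi_j/8)\,\theta_jm\ge\tfrac12(1-\xi_j/2)\,\theta_jm,
\]
and the Chernoff bound gives $\Pr[N_{j+1}<\theta_{j+1}m]\le\exp(-c\xi_j^2\theta_jm)$. In both cases the bound is at most $e^{-g_j}$.
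\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
Part 1 is Lemmas~\ref{lem:far} and~\ref{lem:near}. For part 2, assume (T1) and (T2). If a collision has $(\mA\vx,\mA\vy)\notin\Efar$, then by (T1) at least $\beta m$ rows have $|2(\mA\vw)_i|\le3\ell$. Hence $\mA\vw\in\Esm$.

Now let $d\le d_0$, and write $\eta=\sqrt{d/n}$, $J=J(d)$ and $\vb=\mA\vw$. Since $\mA\vy=\mA\vx-2\vb$ and the inputs collide, $N_J(\mA\vx)=0$. It remains to show $N_0(\mA\vx)\ge\theta_0m$. The first index at which $N_{j+1}(\mA\vx)<\theta_{j+1}m$ is then the required $j$.

By (T1) and (T2), at least $\theta_0m$ rows are active and have $|b_i|\ge\gamma\eta/4$. Fix such a row. Let $I$ be the interval of length $\sigma$ centered at $(\mA\vx)_i$, and let $f(x)=x-2b_i$. This pair is relevant, so $I$ contains an exposed threshold $\tau$. Put $\lambda=\min\{2|b_i|,\ell\}$. The definition of $J$ gives $\lambda\ge3\sigma_J$.

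For $|x-\tau|<\lambda$, the only threshold that $f(x)$ could equal is $\tau$, and this would force $|x-\tau|=2|b_i|$. So $\varphi_i\circ f$ is constant on $(\tau-\lambda,\tau+\lambda)$, while $\varphi_i$ changes sign there exactly at $\tau$. The two functions thus disagree throughout $(\tau-\lambda,\tau)$ or throughout $(\tau,\tau+\lambda)$. That interval has length at least $3\sigma_J$, so it contains a point of $F_i$. Hence $\dist((\mA\vx)_i,F_i)\le\sigma/2+\ell<\sigma_0$.
\end{proof}

\subsection{Hardness for Online Algorithms}

\begin{proof}[Proof of Theorem~\ref{thm:online}]
Condition on the thresholds and coins. Let $(\vx,\vy)$ be the output and $\vw=(\vx-\vy)/2$. We bound the probability of each alternative in Theorem~\ref{thm:cover}.

\emph{The set $\Efar$.} Let $k=\lceil\sigma^2n\rceil$ and condition on the first $n-k$ columns. This fixes the first $n-k$ bits of both outputs. For each of the $4^k$ possible endings, the margins equal a fixed matrix plus Gaussian noise of variance $k/n\ge\sigma^2$. The probability is therefore at most $4^ke^{-g_*}\le e^{-g_*/2}$ for small $a$.

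\emph{The set $\Esm$, when $\|\vw\|_0>d_0$.} Let $k=\lceil s_*^2n\rceil\le d_0$. Keeping only the last $k$ nonzero entries of $\vw$ gives one of at most $e^{2\zeta m}$ vectors, by~\eqref{eq:entropy}. Fix a candidate $\vw'$ whose first nonzero position is $t+1$. If it is the right candidate, then $\mA\vw=\sum_{i\le t}w_i\va_i+\mA\vw'$. Here the sum is a function of the first $t$ columns, and $\mA\vw'$ is independent Gaussian noise of variance $k/n\ge s_*^2$. A union bound gives $e^{2\zeta m-g_*}\le e^{-g_*/2}$.

\emph{The sets $E_{J,j}$.} Fix a candidate $\vw'$ for $\vw$ with $\|\vw'\|_0=d'\le d_0$, and fix $j<J(d')$. Let $k=\lceil s_j^2n\rceil$. By~\eqref{eq:scales}, $d'\le k\le Cag_j+1$. Condition on the first $n-2k$ columns and on the columns in the support of $\vw'$. This fixes $\mA\vw'$ and the first $n-2k$ bits of $\vx$, and leaves at least $k$ fresh columns. A union bound over the endings of $\vx$ gives
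\[
\Pr\bigl[\mA\vx\in E_{J(d'),j}(\mA\vw')\bigr]\le4^ke^{-g_j}\le e^{-3g_j/4}.
\]
By~\eqref{eq:entropy} and~\eqref{eq:scales} there are at most $e^{g_j/4}$ candidates of weight $d'$, and $g_j=\Omega(\sqrt{nd'})$. Summing over $j$ and $d'\ge d$ costs a polynomial factor. This proves the upper bound.

For the converse, fix a pair at distance $d$. In one row its margins differ by $Y\sim\calN(0,4d/n)$. Given the margins, the expected number of thresholds between them is at most $\rho|Y|$. The row therefore collides with probability at least
\[
\max\Bigl\{1-2\rho\sqrt{d/n},\ \tfrac12\Pr\bigl[|\calN(0,4)|\le1/(2\rho)\bigr]\Bigr\}\ge\exp\bigl(-O(\sqrt{d/n})\bigr).
\]
Multiply over the $m$ independent rows.
\end{proof}

\section{From Fragility to OGP}\label{sec:ogp}

We now show that stable algorithms cannot reach fragile sets. Selecting solutions one after another along a path of instances follows Wein~\cite{Wein22} and Bresler and Huang~\cite{BH21}. Here a solution is selected when its margins acquire enough conditional variance. The use of a reversible chain with a correlation inequality, and the idea of conditioning on the output for a correlated instance, come from Huang and Sellke~\cite{HS25}.

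Let $E(\vb)\subseteq\R^{m\times q}$, for $\vb\in\R^m$, be a jointly Borel family of $(s,g)$-fragile sets with $\Omega(\sqrt n)\le g\le n$. Let $\nu\in(0,1]$ be a constant. For a small absolute constant $c_0$, set
\[
L=\frac{c_0\,g}{\log(en/g)},\qquad r=\Bigl\lfloor\frac{c_0\,g}{\log n}\Bigr\rfloor,\qquad L'=\frac{c_0\,rg}{\log n}.
\]
We assume that
\begin{equation}\label{eq:mu}
\mu^2:=s^2\max\{4n/L,\ 2/\nu\}\le1.
\end{equation}
A pair of ternary arrays $\mZ\in\R^{n\times q}$ and $\vw\in\R^n$ is \emph{admissible} if $\|\vw\|_0\le L$ and the first column of $\mZ$ has at least $\nu n$ nonzero entries outside the support of $\vw$. We say $\mZ$ \emph{solves} $\mA$ if $\mA\mZ\in E(\mA\vw)$ for some $\vw$ with $(\mZ,\vw)$ admissible.

\subsection{Ensemble Ladder OGP}

Let $1\le k\le g+1$ be an integer and put $\vartheta=s^2/(\mu^2\nu k)$. Let $\mG_0,\mG_1,\dots$ be the stationary Gaussian Markov chain in which each $\mG_t$ has the law of $\mA$ and consecutive matrices have correlation $e^{-\vartheta}$. For a fixed matrix $\mB$, put
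\[
\mA_t=\sqrt{1-\mu^2}\,\mB+\mu\mG_t.
\]

\begin{lemma}[Ladder OGP]\label{lem:ladder}
Fix $\mB$ and a ternary $\mZ_*$. Except with probability $e^{-rg/2}$, there is no sequence $\mZ_0,\dots,\mZ_{rk}$ such that each $\mZ_t$ solves $\mA_t$, $\Ham(\mZ_0,\mZ_*)\le L'$, and $\Ham(\mZ_{t-1},\mZ_t)\le L$ for all $t\ge1$.
\end{lemma}
\begin{proof}
Write $[t,\vz]$ for the random variable $(\mG_t\vz)_1$, viewed as a vector in $L^2$. Then
\[
\langle[t,\vz],[t',\vz']\rangle=e^{-\vartheta|t-t'|}\,\vz^\top\vz'/n.
\]
Put $s'=s/\mu$. From any sequence of admissible pairs $(\mZ_t,\vw_t)$ that obeys the Hamming conditions we extract a \emph{ladder}. Let $t_0=0$. Given $t_0,\dots,t_j$, let $V_j$ be the span of all $[t_i,\vz]$, where $i\le j$ and $\vz$ is $\vw_{t_i}$ or a column of $\mZ_{t_i}$. Let $t_{j+1}$ be the first $t>t_j$ at which some column $\vz$ of $\mZ_t$ satisfies
\begin{equation}\label{eq:rung}
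\dist\bigl([t,\vz],\ V_j+\R\,[t,\vw_t]\bigr)\ge s'.
\end{equation}
The \emph{rungs} of the ladder are the triples $(t_j,\mZ_{t_j},\vw_{t_j})$ for $0\le j\le r$. This construction uses only the sequence, and not the realized matrices.

\emph{All rungs exist.} Let $t=t_j+k$ and let $\vz$ be the first column of $\mZ_t$. Project orthogonally to all the variables up to time $t_j$. By admissibility, the squared distance in~\eqref{eq:rung} is at least
\[
(1-e^{-2k\vartheta})\min_{\lambda\in\R}\|\vz-\lambda\vw_t\|^2/n\ge k\vartheta\nu=s'^2,
\]
where we used $k\vartheta\le1/2$, from~\eqref{eq:mu}. So $t_{j+1}\le t_j+k$.

\emph{A fixed ladder is unlikely to consist of solutions.} Let $t=t_{j+1}$. Condition on $\mG_{t_i}\mZ_{t_i}$ and $\mG_{t_i}\vw_{t_i}$ for $i\le j$, and on $\mG_t\vw_t$. This determines the events at the earlier rungs, and also the set $E(\mA_t\vw_t)$. The rows of $\mA_t\mZ_t$ remain independent Gaussian vectors with a common covariance. By~\eqref{eq:rung}, some column has variance at least $\mu^2s'^2=s^2$. Hence $\mA_t\mZ_t\in E(\mA_t\vw_t)$ has conditional probability at most $e^{-g}$. It holds at all rungs with probability at most $e^{-rg}$.

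\emph{There are few ladders.} Fix the rungs up to $j<r$, and fix $t=t_{j+1}$, for which there are at most $k$ choices. Let $\vz$ be a column of $\mZ_{t-1}$. Whether or not $t-1=t_j$, the vector $[t-1,\vz]$ is within $s'$ of $V_j+\R[t-1,\vw_{t-1}]$.

The orthogonal projection of $V_j$ onto $\{[t-1,\vv]:\vv\in\R^n\}$ corresponds to a subspace $V'\subseteq\R^n$. It has dimension at most $3r$ and is determined by the data we fixed. Projecting gives $\vv\in V'$ and $\lambda\in\R$ with
\[
\|\vz-\vv-\lambda\vw_{t-1}\|^2\le s'^2n\le L/4.
\]
Round each entry of $\vv$ to the nearest point of $\{0,\pm1\}$. The result differs from $\vz$ in at most $L$ places outside the support of $\vw_{t-1}$. It therefore differs from the corresponding column of $\mZ_t$ in at most $3L$ places.

The rounding of $\vv$ is constant on each face of the arrangement of the $2n$ hyperplanes $v_i=\pm1/2$ in $V'$. There are at most $\sum_{i\le3r}2^i\binom{2n}i\le(4n+1)^{3r}$ faces. So the number of choices for the next rung is at most
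\[
k\,(2en/L)^L\,\Bigl[(4n+1)^{3r}(2en/L)^{3L}\Bigr]^2\le e^{g/8}.
\]
The last inequality holds for small $c_0$, since $r\log n\le c_0g$ and $L\log(2en/L)\le c_0(2+\log(2/c_0))g$. The initial rung has at most $(4n+1)^{L'}(2en/L)^L\le e^{rg/4}$ choices. Altogether there are at most $e^{rg/2}$ ladders, and a union bound completes the proof.
\end{proof}

\subsection{Hardness for Stable Algorithms}

\begin{lemma}\label{lem:stable}
Run a $D$-stable algorithm on $\mA$, and let $\mZ(\mA)$ be one of $(\vx,\vy)$, $(\vx-\vy)/2$ and $\vx$. The family $E(\cdot)$ may depend on the thresholds. Under~\eqref{eq:mu},
\[
\Pr[\mZ(\mA)\text{ solves }\mA]=O\bigl(Q^{1/6}+e^{-g/8}\bigr),\qquad\text{where }Q=\frac{Ds^2n^2\log^5(en/g)}{g^3}.
\]
\end{lemma}
\begin{proof}
Each choice of $\mZ$ changes in no more entries than the output does. Assume $Q\le1$ and take $k=\lceil gQ^{1/3}\rceil$. Let $\mB$ be an independent copy of $\mA$, so that each $\mA_t$ has the law of $\mA$. Put $\mZ_*=\mZ(\mB)$.

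The correlation of $\mA_0$ and $\mB$ is at least $1-\mu^2$. Stability and Markov's inequality give
\begin{equation}\label{eq:local}
\Pr[\Ham(\mZ(\mA_0),\mZ_*)>L']^2\le\frac{n^2\mu^2D}{L'^2}=O\Bigl(\frac{Ds^2n^2}{g^3}\cdot\frac{n\log^5n}{g^2}\Bigr)=O(Q).
\end{equation}
For the last step, if $g\ge n^{2/3}$ then the second factor is $O(1)$. Otherwise $\log n\le3\log(en/g)$, and $n/g^2=O(1)$. Similarly, $\mA_0$ and $\mA_1$ have correlation at least $1-\mu^2\vartheta$, so
\begin{equation}\label{eq:step}
\Pr[\Ham(\mZ(\mA_0),\mZ(\mA_1))>L]\le\frac{n\sqrt{D\mu^2\vartheta}}L=O\bigl(\sqrt{Qg/k}\bigr)=O(Q^{1/3}).
\end{equation}

Now condition on $\mB$, the thresholds and the coins. Call time $t$ \emph{good} if $\mZ(\mA_t)$ solves $\mA_t$ and is within $L'$ of $\mZ_*$. Call a step good if both its endpoints are good and $\mZ$ changes in at most $L$ entries. Let $p$ be the conditional probability that time $0$ is good, and $\chi$ that of the event in~\eqref{eq:step}.

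The matrices $\mG_0$ and $\mG_1$ can be realized as conditionally i.i.d.\ noisy copies of one Gaussian matrix. By Jensen's inequality both times are good with probability at least $p^2$. So a step is good with probability $p_1\ge p^2-\chi$.

Let $\mathcal T$ be the transition operator of the chain restricted to good steps. It is self-adjoint, and the first $N$ steps are all good with probability $p_N=\langle1,\mathcal T^N1\rangle$. Hence $p_{2N}=\|\mathcal T^N1\|^2\ge p_N^2$. Take a power of two $N\in[rk,2rk)$. Lemma~\ref{lem:ladder} gives $p_1^N\le p_N\le e^{-rg/2}$, so
\[
p^2\le\chi+e^{-g/(4k)}.
\]
If $k=1$ the last term is $e^{-g/4}$. Otherwise it is at most $\exp(-Q^{-1/3}/8)\le8Q^{1/3}$. Averaging over the conditioning and using~\eqref{eq:step} gives $\E p=O(Q^{1/6}+e^{-g/8})$. Adding the probability in~\eqref{eq:local} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
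Here $\sigma^2=a\alpha/\Lambda$. We apply Lemma~\ref{lem:stable} to each alternative in Theorem~\ref{thm:cover}.

For $\Efar$ take $\mZ=(\vx,\vy)$, $s=\sigma$ and $\nu=1$. For $\Esm$ take $\mZ=(\vx-\vy)/2$, $s=s_*\le\sigma$ and $\nu=d_0/n=2s_*^2$. In both cases the auxiliary vector is zero, $g=g_*$ and $L/n\ge c\alpha/\Lambda$. So~\eqref{eq:mu} holds for small $a$, and $Q=O(D/n)$.

For $E_{J,j}$ take $\mZ=\vx$, $\vw=(\vx-\vy)/2$, $\nu=1/2$ and $(s,g)=(s_j,g_j)$. Only the values $J=J(d')$ with $d\le d'\le d_0$ occur; there are none if $d>d_0$. By~\eqref{eq:scales} we have $g_j=\Omega(\sqrt n)$ and
\[
\frac{s_j^2n}L\le C\,\frac{\sigma^2\Lambda}\alpha\cdot\frac{(j+1)^{10}}{2^j}\le Ca.
\]
For small $a$ this gives~\eqref{eq:mu}. It also gives $\|\vw\|_0\le s_j^2n\le L\le n/2$, so $(\vx,\vw)$ is admissible. The value of $Q$ is
\[
Q_{J,j}=O\bigl(D\,2^jh_j^{16}(j+1)^6/n\bigr)=O\bigl(D\,2^j(J-j)^{16}J^6/n\bigr).
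\]
Therefore $\sum_{j<J}Q_{J,j}^{1/6}=O(J(D2^J/n)^{1/6})$. Summing over $J\le J(d)$ and using $2^{J(d)}=O(\sqrt{n/d})$ gives
\[
O\Bigl(\log(en/d)\,\bigl(D/\sqrt{nd}\bigr)^{1/6}\Bigr).
\]
This absorbs the contributions of $\Efar$ and $\Esm$. The remaining error terms total $e^{-\Omega(\sqrt n)}$, and are absorbed because $D\ge1$.
\end{proof}

\end{document}
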